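# Stepsizes Alone Remove Server Bias in Hybrid Federated Learning, at a Rate Independent of Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In aggregate-then-advance hybrid federated learning, the server follows each round of client updates with gradient steps on its own dataset. That dataset is fixed, so the server's gradients are biased. We ask whether this algorithm, with no gradient correction or momentum, can reach the clients' optimum in a number of rounds that does not depend on the smoothness constant. Neither party can do so alone. We show that the cascade can: a constant server stepsize and a fractal client schedule give last-iterate error $\mathcal O(T^{-0.135})$ after $T$ rounds on all smooth convex losses. In contrast, when the smoothness constant is large, constant client stepsizes have an error floor and stepsizes proportional to $t^{-p}$ have error $\Omega(1/\log T)$, whatever the server's stepsizes. For quadratic losses we determine the best rate over all schedules. It is $\Theta((\zeta\nu^2/T)^{1/3})$, where $\zeta$ is the server's bias and $\nu^2$ is the variance of the aggregated client gradient.**

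## I. Introduction

The two parties in a federated learning (FL) system face different obstacles. The server can afford many gradient steps, but any data it holds define the wrong objective. The clients hold the right objective, but each of their updates costs a communication round. On an $L$-smooth loss, the number of gradients that they must supply grows with $L$ [1].

Yang and Shen [2] combined the two parties in *cascading local-global SGD* (CLG-SGD), where the server continues training from each aggregated model. They pair an $\mathcal O(1/t)$ client stepsize with an $\mathcal O(1/t^2)$ server stepsize, and they regard a biased server dataset as an obstruction to convergence. Bian et al. [3] improve the analysis for a server dataset that is redrawn in every round, and hence unbiased. Mai, La and Zhang [4] allow a fixed biased dataset and analyze convergence for a mixture of the two losses. All these round bounds grow with $L$. Methods in the style of DANE [5], [6] replace $L$ by a measure of Hessian similarity, but they change the algorithm by adding a correction to the server's gradient.

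This paper asks whether the unmodified cascade can already combine the server's computation with the clients' data. *Can stepsizes alone drive the error to zero in a number of rounds that is independent of $L$?* There is a reason to expect a negative answer. To remove the bias, the clients must contribute almost all of the total stepsize. But a client step much longer than $1/L$ is unstable, and repairing it appears to require a comparable total stepsize at the server.

Our main contribution is a positive answer for all smooth convex losses, with a polynomial rate (Theorems 1 and 2). We also prove that conventional schedules have no such rate (Theorem 3). For quadratic losses we give matching upper and lower bounds over all schedules (Theorem 4). To our knowledge, these are the first guarantees for the uncorrected cascade with neither a bias floor nor a dependence on $L$.

The construction builds on the silver stepsizes of Altschuler and Parrilo [7]. Our block inequality is a perturbed analogue of the s-composability of Grimmer, Shu and Wang [8]; see also [9]. The closest result without smoothness is due to Wang et al. [10], who apply silver stepsizes to exact proximal steps on the true loss. Stochastic long-step schedules [11], [12] use one unbiased oracle and have $L$-dependent rates. Here the short steps follow a different function, and the purpose of the schedule is to make their share of the total stepsize vanish.

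Section II gives the model and Section III the schedule. Section IV states the results, Section V proves them, and Section VI concludes.

## II. System Model and Problem Formulation

**The optimization problem.** The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $f_i$ is the loss of client $i$. The server has a fixed dataset with loss $f_s$. All statements are conditional on this dataset.

**The cascade.** We consider CLG-SGD with one local step and full participation. The server uses full gradients of $f_s$. Round $t=0,\dots,T-1$ is

$$
x^s_{t,0}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big),\qquad
x^s_{t,i+1}=x^s_{t,i}-\gamma_t\nabla f_s(x^s_{t,i}),\qquad
x_{t+1}=x^s_{t,K}. \tag{1}
$$

Here $\xi_t$ is the noise in the aggregated client gradient. The client datasets need not be IID. We call the $K$ server steps of one round an *episode*.

**Schedules.** A schedule consists of $K$ and deterministic stepsizes $\eta_t,\gamma_t\ge0$. It may depend on $T$ and on the constants in the assumptions below, but not on the instance. The output is $x_T$.

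We write $c,C$ for positive absolute constants that may change from line to line, and we set

$$
\rho=1+\sqrt2,\qquad \beta=\log_2\rho-1\approx0.2716,\qquad q=1+\rho^{-2}.
$$

## III. Cascading with Hedged Stepsizes

Let $T=4^J$ with $J\ge1$, and let $N=2^J$. Other horizons are handled by leaving the surplus rounds idle. Define

$$
\delta=\frac{q^{-J}}{16},\qquad \theta_0=e^{-\delta},\qquad \theta_{j+1}=(\theta_je^{-\delta})^q,\qquad \Lambda(a)=\frac{3+a}{1-a}.
$$

Since $\Lambda(1/\rho)=\rho^2$, the function $a^2\Lambda(a)$ increases from $0$ to $1$ on $[0,1/\rho]$. Given $\tau>0$, define $a_j\in(0,1/\rho)$ and $S_j$ by

$$
a_j^2\Lambda(a_j)=\theta_je^{-\delta},\qquad S_0=\tau,\qquad S_{j+1}=(2+a_j)S_j. \tag{2}
$$

> **Algorithm 1: Hedged CLG-SGD**
>
> **Input:** $x_0$, $\tau$, and an integer $K\ge L\tau$.
>
> For $t=0,\dots,T-1$:
> 1. If $N$ divides $t$, set $\eta_t=0$. Otherwise set $\eta_t=a_jS_j$, where $2^j$ is the largest power of two dividing $t$.
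> 2. Set $\gamma_t=\tau/K$ and perform round (1).
>
> **Output:** $x_T$.

The schedule is recursive. A *block of level $0$* is one server episode. A block of level $j+1$ consists of a block of level $j$, a client step of size $a_jS_j$, and another block of level $j$. The stepsizes in a level-$j$ block sum to $S_j$, of which the server contributes $2^j\tau$. Algorithm 1 runs $N$ blocks of level $J$.

We will see that $S_j$ is of order $\rho^j\tau$, so the server's share is of order $(2/\rho)^j$. The limiting choice $a_j=1/\rho$ is the silver recursion, whose analysis leaves no room for errors. Equation (2) reserves some slack at every level and loses only a constant factor in $S_J$.

## IV. Convergence Analysis

**Assumption 1** *The losses $f$ and $f_s$ are convex and $L$-smooth, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.*

**Assumption 2** *$\|\nabla f_s(x)-\nabla f(x)\|\le\zeta$ for all $x$.*

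**Assumption 3** *Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\nu^2$.*

Assumption 2 is the condition used in [4]. Independent clients with gradient variance $\sigma^2$ give $\nu^2=\sigma^2/n$. We take $D,\zeta>0$ and write $G=\sqrt{\zeta^2+\nu^2}$ and $f^*=f(x^*)$.

Neither party alone has a vanishing error uniformly in $L$. With $T$ client gradients, the worst-case error is $\Omega(LD^2/T^2)$ [1]. A server holding $f_s(x)=\zeta x^2/(2D)$ cannot distinguish the two objectives $\zeta(x\pm D)^2/(2D)$, so its error is at least $\zeta D/2$ on one of them.

### A. Convex Loss Functions

**Theorem 1** *Let Assumptions 1 to 3 hold. With $\tau=D/(GT)$, Algorithm 1 satisfies*

$$
\mathbb E f(x_T)-f^*\le C\,GD\,\frac{\log T}{T^{\beta/2}}.
$$

Neither the bound nor the client stepsizes involve $L$. Smoothness affects only the server's workload. With $K=\lceil L\tau\rceil$, the server computes at most $T+LD/G$ gradients in the entire run.

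### B. Strongly Convex Loss Functions

**Theorem 2** *Let Assumptions 1 to 3 hold, and let $f$ be $\mu$-strongly convex. For $\lambda\in[1,N]$, choose $\tau$ so that $\mu S_J=\lambda/N$. Then Algorithm 1 satisfies*

$$
\mathbb E\|x_T-x^*\|^2\le C\left(D^2e^{-\lambda/5}+\frac{\lambda G^2}{\mu^2T^\beta}\right).
$$

For large $T$, the choice $\lambda=2\log T$ gives the rate $\mathcal O(T^{-\beta}\log T)$. There is no burn-in that grows with the condition number, whereas the bounds in [2] begin after order $L^2/\mu^2$ rounds.

### C. Conventional Schedules

For a given schedule, let $\mathcal E$ be the supremum of $\mathbb Ef(x_T)-f^*$ over instances that satisfy Assumptions 1 to 3 and have quadratic $f$. A lower bound on $\mathcal E$ also applies to the full convex class. We assume $\nu>0$ in the next two theorems.

**Theorem 3** *Let $L\ge\zeta T/D$. The following hold for every $K$ and all server stepsizes.*

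*(i) If at least half of the client stepsizes are at least $\chi$ times their mean, where $\chi\in(0,1]$, then $\mathcal E\ge cD\min\{\chi\zeta,\nu\}$.*

*(ii) If $\eta_t=\eta(t+1)^{-p}$ with $p\ge0$, then $\mathcal E\ge cD\min\{\zeta,\nu\}/(1+\log T)$.*

Part (i) gives an error floor for constant, linearly decaying and cosine schedules. Part (ii) includes the client schedule of [2]. For $D=\zeta=\nu=1$, such a schedule needs at least $\min\{L,e^{c/\epsilon-1}\}$ rounds to reach error $\epsilon$. Algorithm 1 needs $\mathcal O(\epsilon^{-7.37})$ rounds for every $L$.

### D. Quadratic Loss Functions

**Theorem 4** *Let $T\ge\max\{\zeta^2/\nu^2,\nu^2/\zeta^2\}$ and $L\ge\zeta T/D$. Then*

$$
\frac{D}{150}\left(\frac{\zeta\nu^2}{T}\right)^{1/3}\le\inf_{\rm schedules}\mathcal E\le CD\left(\frac{\zeta\nu^2}{T}\right)^{1/3}.
$$

*The upper bound holds for every $L$.*

To interpret this rate, take $\nu=\sigma/\sqrt n$ and $\zeta=\sigma/\sqrt{m_s}$, the typical bias of $m_s$ IID server samples under additive gradient noise. The rate becomes $\sigma D/\sqrt{m_{\rm eff}}$ with

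$$
m_{\rm eff}=m_s^{1/3}(nT)^{2/3}.
$$

The best-tuned cascade thus behaves as if its sample size were a weighted geometric mean of the two parties' sample sizes.

Theorem 4 also shows that omitting gradient correction has a polynomial cost. In our hard instances $\nabla f_s-\nabla f$ is a constant, which a server comparing gradients could estimate with root-mean-square error $\nu/\sqrt T$. Minimizing the corrected loss within distance $D$ of $x_0$ would give error at most $2\nu D/\sqrt T$.

## V. Proofs

All iterates have finite second moments because the gradients are Lipschitz.

### A. The Block Inequality

**Lemma 1** *If an episode with $\gamma=\tau/K\le1/L$ moves $y$ to $z$, then for every $u$,*

$$
\|z-u\|^2+e^{-\delta}\tau^2\|\nabla f(z)\|^2+2\tau\big(f(z)-f(u)\big)\le\|y-u\|^2+2\tau\zeta\|z-u\|+\frac{\tau^2\zeta^2}{\delta}.
$$

*Proof.* Let $y=y_0,\dots,y_K=z$ be the iterates, and put $g_i=\nabla f_s(y_i)$. The standard inequality for smooth convex functions [1] and $\gamma\le1/L$ give

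$$
f_s(y_i)-f_s(y_{i+1})\ge\gamma\langle g_{i+1},g_i\rangle+\frac\gamma2\|g_i-g_{i+1}\|^2=\frac\gamma2\big(\|g_i\|^2+\|g_{i+1}\|^2\big).
$$

Cocoercivity gives $\langle g_i-g_{i+1},g_{i+1}\rangle\ge0$, so $\|g_i\|$ is nonincreasing. Hence $f_s(y_i)\ge f_s(z)+(K-i)\gamma\|g_K\|^2$. Convexity and the displayed inequality also give

$$
\|y_i-u\|^2\le\|y_{i-1}-u\|^2-2\gamma\big(f_s(y_i)-f_s(u)\big)-\gamma^2\|g_i\|^2.
$$

Summing over $i=1,\dots,K$ and using $\sum_i(2(K-i)+1)=K^2$ yields

$$
\|z-u\|^2+\tau^2\|g_K\|^2+2\tau\big(f_s(z)-f_s(u)\big)\le\|y-u\|^2.
$$

Finally, $f_s-f$ is $\zeta$-Lipschitz, and Young's inequality gives $\|g_K\|^2\ge e^{-\delta}\|\nabla f(z)\|^2-\zeta^2/\delta$. ∎

**Lemma 2** *For $0\le j\le J$,*

$$
\theta_j\ge\tfrac12,\qquad \rho^j\tau/5\le S_j\le\rho^j\tau,\qquad \Lambda(a_j)\theta_jS_j^2\ge\theta_{j+1}S_{j+1}^2.
$$

*Proof.* Put $\ell_j=-\log\theta_j$. Solving $\ell_{j+1}=q(\ell_j+\delta)$ gives $\ell_j+(1+\rho^2)\delta=q^j(2+\rho^2)\delta$. Since $2+\rho^2<8$, we obtain $\ell_j+\delta\le q^{j-J}/2$. This proves the first claim.

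Since $\Lambda(a_j)\le\rho^2$, equation (2) gives $a_j\ge\rho^{-1}\exp(-q^{j-J}/4)$. Using $2+1/\rho=\rho$,

$$
\rho\exp(-q^{j-J}/4)\le2+a_j\le\rho.
$$

The second claim follows from $\sum_{j<J}q^{j-J}\le\rho^2$ and $e^{-\rho^2/4}>1/5$.

For the third claim, let

$$
\psi(a)=\log\frac{\Lambda(a)}{(2+a)^2}-\rho^{-2}\log\big(a^2\Lambda(a)\big).
$$

Its derivative

$$
\psi'(a)=\frac{4(1-\rho^{-2})}{(3+a)(1-a)}-\frac2{2+a}-\frac{2}{\rho^2a}
$$

is increasing on $(0,1)$, and $\psi(1/\rho)=\psi'(1/\rho)=0$. Thus $\psi\ge0$. By (2),

$$
\frac{\Lambda(a_j)\theta_j}{(2+a_j)^2}\ge\theta_j(\theta_je^{-\delta})^{q-1}\ge\theta_{j+1}.\qquad∎
$$

The next lemma is the main step. For a block of level $j$, let $w=\sum\eta_t\xi_t$, summed over its client steps, and define

$$
\omega(v)=2^j\tau\zeta\|v\|-\langle w,v\rangle.
$$

**Lemma 3** *Suppose that a block of level $j\le J$ moves $y$ to $z$. There is a random variable $R\ge0$, with $\mathbb ER\le C(1+\rho^2)^j\tau^2G^2/\delta$, such that simultaneously for all $u$,*

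$$
\|z-u\|^2+\theta_jS_j^2\|\nabla f(z)\|^2+2S_j\big(f(z)-f(u)\big)\le\|y-u\|^2+2\omega(z-u)+R. \tag{3}
$$

*Proof.* Lemma 1 is the case $j=0$. Consider a block of level $j+1$. Its first half moves $y$ to $x$. The client step moves $x$ to $y'=x-\eta(g+\xi)$, where $g=\nabla f(x)$ and $\eta=a_jS_j$. The second half moves $y'$ to $z$.

Subscripts $1,2$ refer to the two halves. Abbreviate

$$
S=S_j,\quad P=\theta_jS^2,\quad\Lambda=\Lambda(a_j),\quad g'=\nabla f(z),\quad v=x-z,\quad\Delta=f(x)-f(z),
$$

and put $\Omega=2^{j+1}\tau\zeta+\|w_1\|+\|w_2\|+\eta\|\xi\|$. Then $\omega=\omega_1+\omega_2-\eta\langle\xi,\cdot\rangle$, and every partial sum of these three terms is $\Omega$-Lipschitz.

*Step 1: the final gradient.* Apply (3) to the second half with $u=z$ and with $u=x$:

$$
P\|g'\|^2\le\|v-\eta(g+\xi)\|^2+R_2,
$$

$$
\|v\|^2+P\|g'\|^2-2S\Delta\le\eta^2\|g+\xi\|^2+2\omega_2(-v)+R_2. \tag{4}
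$$

Averaging these inequalities and using $\Delta\le\langle g,v\rangle$ gives

$$
P\|g'\|^2\le\eta^2\|g+\xi\|^2+(S-\eta)\Delta+\Omega\|v\|+R_2. \tag{5}
$$

*Step 2: joining the halves.* By convexity, the client step satisfies

$$
\|y'-u\|^2+2\eta\big(f(x)-f(u)\big)\le\|x-u\|^2-2\eta\langle\xi,x-u\rangle+\eta^2\|g+\xi\|^2.
$$

Adding (3) for both halves yields

$$
\begin{aligned}
&\|z-u\|^2+P\|g'\|^2+P\|g\|^2+2S_{j+1}\big(f(z)-f(u)\big)+2(S+\eta)\Delta\\
&\qquad\le\|y-u\|^2+2\omega(z-u)+\eta^2\|g+\xi\|^2+2\Omega\|v\|+R_1+R_2.
\end{aligned}
$$

Now add $\Lambda-1$ times (5). The terms in $\Delta$ cancel because $(\Lambda-1)(S-\eta)=2(S+\eta)$. We obtain

$$
\|z-u\|^2+\Lambda P\|g'\|^2+2S_{j+1}\big(f(z)-f(u)\big)\le\|y-u\|^2+2\omega(z-u)+R_1+\Lambda R_2+X,
$$

where

$$
X=\Lambda\eta^2\|g+\xi\|^2-P\|g\|^2+(\Lambda+1)\Omega\|v\|.
$$

By Lemma 2, $\Lambda P\ge\theta_{j+1}S_{j+1}^2$.

*Step 3: absorbing the errors.* From (4) and $\Delta\le\|g\|\|v\|$,

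$$
\|v\|^2\le2(S\|g\|+\Omega)\|v\|+(S\|g\|+\Omega)^2+R_2,
$$

so $\|v\|\le3(S\|g\|+\Omega)+\sqrt{R_2}$. Equation (2) gives $P-\Lambda\eta^2=(1-e^{-\delta})P\ge\delta S^2/4$. Since $\Lambda<6$,

$$
X\le-\frac\delta4S^2\|g\|^2+33\,\Omega S\|g\|+27\,\Omega^2+7\,\Omega\sqrt{R_2}\le\frac{C\Omega^2}{\delta}+\delta R_2.
$$

Thus (3) holds at level $j+1$ with $R=R_1+(\rho^2+\delta)R_2+C\Omega^2/\delta$, which does not depend on $u$.

Minkowski's inequality gives $\mathbb E\Omega^2\le S_{j+1}^2G^2$. Hence $\mathbb ER\le r_j$ at level $j$, where

$$
r_0=\tau^2G^2/\delta,\qquad r_{j+1}=(1+\rho^2+\delta)r_j+C\rho^{2j}\tau^2G^2/\delta.
$$

The claimed bound follows because $J\delta\le C$ and $\sum_j(\rho^2/(1+\rho^2))^j<\infty$. ∎

### B. Proofs of Theorems 1 and 2

From now on let $S=S_J$, and let $z_b=x_{bN}$ for $0\le b\le N$. Define

$$
F_b=\mathbb Ef(z_b)-f^*,\qquad\Psi_b=\mathbb E\|z_b-x^*\|^2+SF_b,\qquad r=N^3\tau^2G^2.
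$$

Since $(1+\rho^2)q=8$, Lemma 3 gives $\mathbb ER\le Cr$ for each block of level $J$. For such a block, redefine $\Omega=N\tau\zeta+\|w\|$. Then $\mathbb E\Omega^2\le S^2G^2\le r$ and $2\omega(v)\le\|v\|^2/2+2\Omega^2$.

Applying (3) to the first block with $u=x^*$ gives

$$
\Psi_1\le2D^2+Cr. \tag{6}
$$

For the block from $z_b$ to $z_{b+1}$, put $v=z_{b+1}-z_b$. Applying (3) with $u=z_b$ gives

$$
-2\langle w,v\rangle\le\tfrac14\|v\|^2+4\Omega^2\le S\big(f(z_b)-f(z_{b+1})\big)+5\Omega^2+R/2.
$$

If $u$ is square integrable and determined before this block starts, then $\mathbb E\langle w,z_b-u\rangle=0$. Therefore (3) implies

$$
\begin{aligned}
&\mathbb E\|z_{b+1}-u\|^2+2S\,\mathbb E[f(z_{b+1})-f(u)]+SF_{b+1}\\
&\qquad\le\mathbb E\|z_b-u\|^2+SF_b+2N\tau\zeta\,\mathbb E\|z_{b+1}-u\|+Cr.
\end{aligned} \tag{7}
$$

*Proof of Theorem 1.* Here $r=D^2/N$ and $N\tau\zeta\le D/N$. Take $u=x^*$ in (7) and sum from $b=1$. By (6), the maximum $\bar\Psi=\max_{1\le b\le N}\Psi_b$ satisfies $\bar\Psi\le CD^2+2D\sqrt{\bar\Psi}$. This and the same summation give

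$$
\bar\Psi\le CD^2,\qquad S\sum_{b=1}^NF_b\le CD^2. \tag{8}
$$

We pass to the last iterate by the suffix-averaging argument of Shamir and Zhang [13]. For $1\le l<N$, take $u=z_l$ in (7) and sum over $b=l,\dots,N-1$. Bounding the distances by (8) gives

$$
\sum_{b=l+1}^N(F_b-F_l)+\tfrac12(F_N-F_l)\le(N-l)\frac{CD^2}{NS}.
$$

Let $\bar F_l$ be the average of $F_l,\dots,F_N$ with weight $3/2$ on $F_N$ and weight $1$ on the other terms. The last inequality gives $\bar F_{l+1}-F_l\le CD^2/(NS)$, and

$$
\bar F_{l+1}-\bar F_l=\frac{\bar F_{l+1}-F_l}{N-l+3/2}.
$$

By (8), $\bar F_1\le CD^2/(NS)$. Summing over $l$ yields $F_N=\bar F_N\le CD^2\log T/(NS)$. Finally, Lemma 2 gives $NS\ge(\rho/2)^JD/(5G)=T^{\beta/2}D/(5G)$. ∎

*Proof of Theorem 2.* Put $\alpha=\mu S=\lambda/N\le1$. Take $u=x^*$ in (7), and use

$$
SF_{b+1}\ge\frac\alpha2\mathbb E\|z_{b+1}-x^*\|^2,\qquad 2N\tau\zeta\|v\|\le\frac\alpha4\|v\|^2+\frac{4(N\tau\zeta)^2}{\alpha}.
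$$

This gives $(1+\alpha/4)\Psi_{b+1}\le\Psi_b+4(N\tau\zeta)^2/\alpha+Cr$. By (6) and $\log(1+\alpha/4)\ge\alpha/5$,

$$
\Psi_N\le C\left(D^2e^{-\lambda/5}+\frac{(N\tau\zeta)^2}{\alpha^2}+\frac r\alpha\right).
$$

Lemma 2 gives $\tau\le5\alpha/(\mu\rho^J)$, and $(N/\rho^J)^2=T^{-\beta}$. The last two terms in parentheses are therefore at most $25\zeta^2/(\mu^2T^\beta)$ and $25\lambda G^2/(\mu^2T^\beta)$. ∎

### C. Lower Bounds

For an arbitrary schedule, define

$$
H_c=\sum_t\eta_t,\qquad H_s=K\sum_t\gamma_t,\qquad V=\sum_t\eta_t^2,\qquad B=H_s+D/\zeta.
$$

**Lemma 4** *If $L\ge\zeta T/D$ and $\mathcal E\le D\min\{\zeta,\nu\}/64$, then $H_c>0$,*

$$
\frac B{H_c}\le\frac{64\mathcal E}{\zeta D},\qquad\frac{\sqrt V}{H_c}\le\frac{16\mathcal E}{\nu D}, \tag{9}
$$

*and*

$$
\sum_t\log(1+a\eta_t)\le7\sqrt{aTB}\qquad\text{for all }a\ge H_c/V. \tag{10}
$$

*Proof.* In one dimension, take $x_0=0$, $f(x)=\frac s2(x\pm D)^2$ with $0<s\le L$, and $f_s(x)=f(x)\pm\zeta x$. Let the $\xi_t$ be independent and uniform on $\{-\nu,\nu\}$.

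List all client and server stepsizes in order as $h_1,h_2,\dots$, and put $Q_i(s)=\prod_{l>i}(1-h_ls)$. Unrolling (1) and averaging over the four choices of signs gives

$$
2\mathcal E\ge s\left[D^2Q_0(s)^2+\zeta^2\Big(\sum_{\rm server}h_iQ_i(s)\Big)^2+\nu^2\sum_{\rm client}h_i^2Q_i(s)^2\right]. \tag{11}
$$

Let $H=H_c+H_s$. Whenever $sH\le1/2$, every $Q_i(s)$ is at least $1/2$. If $LH\le1/2$, the choice $s=L$ would give $\mathcal E\ge LD^2/8\ge\zeta D/8$, contrary to the hypothesis. So $s=1/(2H)$ is admissible, and

$$
16\mathcal EH\ge D^2+\zeta^2H_s^2+\nu^2V.
$$

The right side is at least $\zeta DB/2$. Hence $B/H\le32\mathcal E/(\zeta D)\le1/2$, and so $H\le2H_c$. The right side is also at least $2\nu D\sqrt V$, which completes the proof of (9). In addition,

$$
\frac{H_c}{V}\ge\frac{\nu^2}{32\mathcal E}\ge\frac{2\mathcal E}{D^2}. \tag{12}
$$

To prove (10), put $\bar s=T/B\le L$. Call a server step *long* if its size exceeds $1/\bar s$. There are at most $H_s\bar s\le T$ long steps. For every other server step $h$, Bernoulli's inequality gives

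$$
1-hs\ge(1-s/\bar s)^{h\bar s},\qquad0\le s<\bar s,
$$

and these exponents sum to at most $T$. Therefore the polynomial

$$
W(s)=(1-s/\bar s)^T\prod_{\text{client or long}}(1-h_is)
$$

has degree at most $3T$ and satisfies $|W|\le|Q_0|$ on $[0,\bar s]$. By (11), the polynomial $sW(s)^2$, of degree at most $7T$, is bounded by $2\mathcal E/D^2$ on this interval.

By the extremal property of Chebyshev polynomials [14], a polynomial of degree at most $m$ that is bounded by $1$ on $[0,\bar s]$ has absolute value at most

$$
\cosh\big(m\operatorname{arcosh}(1+2a/\bar s)\big)\le e^{2m\sqrt{a/\bar s}}
$$

at the point $-a<0$. Thus $aW(-a)^2\le(2\mathcal E/D^2)e^{14\sqrt{aTB}}$. Now (10) follows from (12) and $W(-a)\ge\prod_t(1+a\eta_t)$. ∎

In both proofs below we may assume $\mathcal E\le D\min\{\zeta,\nu\}/64$, since otherwise the conclusions are immediate. For Theorem 4, this uses $(\zeta\nu^2/T)^{1/3}\le\min\{\zeta,\nu\}$, which follows from the condition on $T$.

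*Proof of Theorem 3.* For (i), take $a=T/(\chi H_c)$, which is admissible in (10) because $V\ge H_c^2/T$. Then

$$
\frac T2\log2\le7T\sqrt{\frac{B}{\chi H_c}}.
$$

Hence $B/H_c\ge c\chi$, and (9) gives the claim.

For (ii) with $p\le1$, we have $\eta_{T-1}\le\eta_t\le\eta_{T-1}T/(t+1)$. So (i) applies with $\chi=1/(1+\log T)$. For $p>1$, we have $H_c\le\eta_0(1+\log T)\le\sqrt V(1+\log T)$, and the second inequality in (9) applies. ∎

*Proof of the lower bound in Theorem 4.* Take $a=H_c/V$ in (10) and use $\log(1+x)\ge x-x^2/2$. This gives $H_c^3\le196\,TBV$. By (9),

$$
1\le196\cdot64\cdot256\,\frac{T\mathcal E^3}{\zeta\nu^2D^3},
$$

and $196\cdot64\cdot256<150^3$. ∎

### D. The Upper Bound for Quadratics

We use a limiting form of Chebyshev stepsizes [15], in descending order to control noise as in [16]. A *cycle of scale $h$* has $k$ rounds with client stepsizes $h/1^2,\dots,h/k^2$. The server is idle except in the last round, where $K\gamma=9h/k$. We take $K$ large enough that $\gamma\le1/L$ in every cycle. Define

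$$
\varphi_i(s)=(1-\gamma s)^K\prod_{i<j\le k}(1-hs/j^2).
$$

**Lemma 5** *For $s\in[0,L]$, we have $\varphi_0(s)^2\le1/(1+hs)$. For $1\le i\le k$, we have $|\varphi_i(s)|\le1$ and $s\varphi_i(s)^2\le i/h$.*

*Proof.* Put $v=\sqrt{hs}$, so that $0\le(1-\gamma s)^K\le e^{-9v^2/k}$. If $v\ge k/2$, then

$$
|\varphi_i(s)|\le e^{-9v/2}\prod_{j\ge1}(1+v^2/j^2)\le e^{-9v/2+\pi v}\le e^{-v},
$$

which implies all the claims.

If $v<k/2$, then $\prod_{j>k}(1-v^2/j^2)\ge e^{-2v^2/k}$. Hence $|\varphi_i(s)|\le|\Pi_i(v)|$, where

$$
\Pi_i(v)=\prod_{j>i}\left(1-\frac{v^2}{j^2}\right)=\frac{\int_{-\pi/2}^{\pi/2}\cos^{2i}u\,\cos(2vu)\,du}{\int_{-\pi/2}^{\pi/2}\cos^{2i}u\,du}.
$$

This classical identity is Euler's product for $\sin(\pi v)/(\pi v)$ when $i=0$, and follows inductively by integrating by parts twice. It shows that $|\Pi_i|\le1$.

For $i\ge1$, one integration by parts bounds the absolute value of the numerator by $1/v$. The denominator is $\pi4^{-i}\binom{2i}i\ge1/\sqrt i$. Thus $v^2\Pi_i(v)^2\le i$.

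Finally, $\Pi_0(v)^2\le e^{-v^2}$ for $v\le1$, and $\Pi_0(v)^2\le1/(\pi v)^2$ for $v\ge1$. In both cases $\Pi_0(v)^2\le1/(1+v^2)$. ∎

*Proof of the upper bound in Theorem 4.* Run $M=\lfloor T/k\rfloor$ cycles with scales $Mh,(M-1)h,\dots,h$, and leave the remaining rounds idle. This linear decay is borrowed from [17].

Let $A$ be the Hessian of $f$ and write $\|v\|_A^2=\langle v,Av\rangle$. By Lemma 5, for $2\le m\le M+1$, the last $m-1$ cycles multiply any existing error by a polynomial $p_m(A)$ with

$$
s\,p_m(s)^2\le\frac{s}{1+hsm(m-1)/2}\le\frac4{hm^2}.
$$

Each server step is a gradient step on $f$ plus a perturbation of norm at most $\gamma\zeta$. Thus $x_T-x^*$ is a sum of three contributions.

*Initial error.* Its squared $A$-norm is at most $4D^2/(hM^2)$.

*Client noise.* The noise terms are orthogonal in expectation. A cycle of scale $mh$ with $m\ge2$ contributes at most

$$
\nu^2\sum_i\frac{m^2h^2}{i^4}\cdot\frac4{hm^2}\le Ch\nu^2
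$$

to the expected squared $A$-norm. The last cycle contributes at most $\nu^2\sum_i(h/i^2)^2(i/h)\le Ch\nu^2$.

*Server bias.* A cycle with $m\ge2$ contributes at most $(9mh\zeta/k)\cdot2/(m\sqrt h)=18\zeta\sqrt h/k$ to the $A$-norm. For the last cycle, use $s(1-\gamma s)^{2l}\le1/(\gamma(2l+1))$ on $[0,1/\gamma]$. Its contribution is at most

$$
\zeta\sqrt\gamma\sum_{l=0}^{K-1}(2l+1)^{-1/2}\le6\zeta\sqrt{h/k}.
$$

Combining the three contributions gives

$$
\mathbb Ef(x_T)-f^*\le C\left[\frac{D^2}{hM^2}+h\left(M\nu^2+\frac{\zeta^2M^2}{k^2}+\frac{\zeta^2}k\right)\right].
$$

Optimize over $h$ and use $M\ge T/(2k)$ and $\zeta^2\le\nu^2T$. The bound becomes

$$
CD\sqrt{\nu^2k/T+\zeta^2/k^2}.
$$

The choice $k=\lfloor(\zeta^2T/\nu^2)^{1/3}\rfloor$, which lies in $[1,T]$, completes the proof. ∎

## VI. Conclusions

A server with the wrong objective can absorb the entire cost of smoothness, while stepsizes alone remove its bias at a polynomial rate. Conventional schedules cannot achieve this. On quadratic losses, the best rate is a cube root in the number of rounds.

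For general convex losses we have not determined the optimal exponent. When $\zeta$ and $\nu$ are comparable, it lies between $\beta/2\approx0.136$ and $1/3$. Our lower bounds concern the last iterate under deterministic nonnegative schedules and noisy clients. Random schedules and multiple local steps remain open.
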